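# The $\sqrt{A^*A}$-Norm of Nonsymmetric Algebraic Multigrid and Kato's Square Root Estimate on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the convergence theory for nonsymmetric algebraic multigrid (NS-AMG) is stated in the $\sqrt{A^*A}$-norm, which is defined through a singular value decomposition and is hard to interpret. We identify this norm for sparse elliptic matrices. Consider a finite weighted graph that satisfies volume doubling and a Poincaré inequality, and a coercive divergence-form matrix $A$ on it with bounded coefficients. We prove that $\sqrt{A^*A}$ and $\sqrt{AA^*}$ are spectrally equivalent to the Hermitian part of $A$, independent of problem size. Coefficients may be complex and matrix valued, and need not be regular or nearly symmetric. This is Kato's square root estimate, with no Euclidean, group or curvature structure assumed. For this class, left and right weak approximation properties coincide and every Galerkin coarse-grid correction is stable. For nested quasi-uniform finite element meshes, the fine- and coarse-grid inner products are equivalent across any number of levels. The constants depend on the ellipticity ratio, so pure advection is not covered.

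## 1. Introduction

For a symmetric positive definite matrix, algebraic multigrid (AMG) is analyzed in the $A$-norm. For elliptic problems this is an $H^1$-norm, and it can be read off from the matrix entries. For nonsymmetric $A$, Brezina et al. [11] proposed the norm induced by $|A|:=\sqrt{A^*A}$, and Manteuffel and Southworth [23] built a multilevel theory on it. That theory has three ingredients:

1. approximation properties of interpolation $P$ with respect to $|A|$, and of restriction $R$ with respect to $|A^*|=\sqrt{AA^*}$;
2. *stability*, that is, a bound on the $|A|$-norm of $\Pi=P(R^*AP)^{-1}R^*A$;
3. *equivalence of inner products*, that is, of $|R^*AP|$ and $P^*|A|P$.

In [23], the last two are derived from approximation properties stronger than the classical weak one, together with an angle condition on singular vectors. Other norms are studied in [22, 25, 28].

The $|A|$-norm is meant to play the role of $H^1$. Whether it does is a difficult question. When the Hermitian part of $A$ is positive semidefinite, $\|v\|_{|A|}$ is equivalent to $\|A^{1/2}v\|$ [19], so the question is a form of Kato's square root problem. For a sectorial matrix, it is also equivalent to stability of all Galerkin coarse-grid corrections (Proposition 4.1).

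Kato's estimate fails for general sectorial operators [24]. It was proved for elliptic equations on $\mathbb R^d$ in [3] and for systems in [4]. Extensions include $A_2$ weights [14], Lie groups [7], manifolds with curvature bounds [5, 8] and kinetic operators [26]. Finite element analyses of fractional powers, such as [10], work under an elliptic regularity hypothesis. The proofs for rough coefficients compare a gradient with a locally constant vector field, using coordinates, a group structure or a Hessian bound. A matrix graph supplies none of these.

This paper proves the estimate on every finite graph with volume doubling and a Poincaré inequality, for coercive divergence-form matrices with bounded coefficients (Theorem 2.3). To our knowledge it was not previously known under these geometric assumptions alone. The proof is a multigrid argument. Section 2 builds nested coarse spaces of flows, whose energy and local dimension are bounded independent of the number of levels. They replace the constant vector fields. Section 3 proves a stability estimate for local non-orthogonal corrections and deduces the theorem. Section 4 gives consequences for NS-AMG, and Section 5 discusses limitations.

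Several ideas are borrowed. Extrapolating a rational function of bounded degree in Lemma 3.1 follows Culiuc and Treil [15]. That lemma is a relative of the adapted martingale estimate of Coifman, Jones and Semmes [13]. Superadditive local minimization and multiscale Poincaré inequalities are familiar from homogenization [1], and Proposition 3.2 is an analogue of Dorronsoro's theorem [16]. Compactness of harmonic functions is used as in [9, 21]. Coarse flux spaces on aggregates appear in [27].

## 2. Elliptic matrices and their coarse spaces

### 2.1. Background, Definitions, and Assumptions

Let $X$ be a finite connected graph with graph distance $d$ and vertex weights $\mu(x)>0$. For a ball $B=B(x,t)=\{y:d(x,y)\le t\}$, write $kB=B(x,kt)$. Vectors are functions $v:X\to\mathbb C^q$, with gradient
$$\nabla v(x)=\big(v(y)-v(x)\big)_{y\sim x}.$$
A *field* is any function with values of this shape.

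Inner products, adjoints, $\ell^p$-norms $\|\cdot\|_p$ and averages $v_E$ are all weighted by $\mu$. This amounts to a symmetric diagonal scaling of the stiffness matrix. We write $\|\cdot\|_E$ for the $\ell^2$-norm over $E\subset X$, and $E^\circ$ for the set of points of $E$ whose neighbors all lie in $E$.

**Assumption 2.1 (Doubling and Poincaré).** For every ball $B$ of radius $t>0$ and every $v$,
$$\mu(2B)\le C_0\,\mu(B),\qquad \|v-v_B\|_B\le C_0\,t\,\|\nabla v\|_{2B}.$$

Doubling bounds the vertex degrees and makes neighboring weights comparable.

**Definition 2.2 (Elliptic matrix).** A matrix $A$ is *elliptic* if $A=\nabla^*K\nabla$, where $K$ acts on fields vertex by vertex, $\|K(x)\|\le\Lambda$, and
$$\operatorname{Re}\langle Av,v\rangle\ge\|\nabla v\|^2\quad\text{for all }v.$$

Then $A^*$ is elliptic too, and $A_s:=(A+A^*)/2$ is spectrally equivalent to $\nabla^*\nabla$. Below, the constants in $\lesssim$, and in spectral equivalences $\sim$, depend only on $C_0,\Lambda,q$ and on any parameters shown as subscripts.

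**Theorem 2.3 (Equivalence of norms).** Under Assumption 2.1, every elliptic matrix satisfies
$$\sqrt{A^*A}\ \sim\ A_s\ \sim\ \sqrt{AA^*}.$$

**Example 2.4.** Discretize $\int\mathbf a\nabla u\cdot\overline{\nabla v}$ with Lagrange elements of fixed degree on a shape-regular, quasi-uniform mesh of a Lipschitz polytope. Let $\mathbf a$ be bounded, measurable and uniformly accretive. Join nodes that share an element, take $\mu=1$, and assign each element matrix to one of its nodes. After multiplication by a scalar, the stiffness matrix is elliptic. Assumption 2.1 is inherited from the domain, uniformly in the mesh size.

A second example is a directed graph Laplacian that is a sum of directed cycles of bounded length. Join vertices that share a cycle. If the cycle weights are comparable to $\mu$ and each vertex lies on boundedly many cycles, the Laplacian is elliptic up to a scalar. The theorem applies whenever this graph satisfies Assumption 2.1.

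We need some standard tools. Put $L=100$ and $\ell_j=L^j$. By [18, Theorems 2.2 and 4.1], there is a bounded number of *systems* $\mathcal D=(\mathcal D_j)_{j\ge0}$ of nested partitions of $X$ into *aggregates*, with these properties:

- The level $\mathcal D_0$ consists of single vertices.
- Each $Q\in\mathcal D_j$ has a center $o_Q$ with $B(o_Q,c\ell_j)\subset Q\subset B(o_Q,\ell_j)$, for a fixed $c>0$. We write $\ell(Q)=\ell_j$.
- Every ball of radius $t\ge1$ lies in an aggregate $Q$ of some system, with $\ell(Q)\lesssim t$.

We stop each system at an arbitrarily large level $J$ with $\mathcal D_J=\{X\}$. No constant will depend on $J$. Aggregates on different levels are regarded as distinct. The parent of $S$ is $\hat S$, and $S\prec Q$ means that $S$ is a strict descendant of $Q$. A set is *near* $Q$ if it lies within distance $\lesssim\ell(Q)$ of $Q$.

Let $B_Q=B(o_Q,4\ell(Q))$, so that $B_S\subset\frac12B_Q$ when $S\prec Q$. Define the space of real scalar harmonic gradients
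$$H(Q)=\{\nabla w|_{B_Q}:\ \nabla^*\nabla w=0\text{ on }B_Q^\circ\},\qquad |u|_Q=\mu(Q)^{-1/2}\|u\|_{B_Q}.$$

**Lemma 2.5 (Standard estimates).** There are $p_0>2$ and $\eta>0$, depending only on $C_0$, such that the following hold.

1. If $A$ is elliptic and $s\ge4$, then
$$\|\nabla w\|_{B(x,t)}\lesssim s^{-1}\|w\|_{B(x,t+s)}+s\|Aw\|_{B(x,t+s)}.$$
2. If $u\in H(Q)$, then $\|u\,1_{\frac12B_Q}\|_{p_0}\lesssim|u|_Q\,\mu(Q)^{1/p_0}$.
3. Let $Q\in\mathcal D_k$, $i\le k$, and let $E$ consist of the points of $Q$ within distance $\lesssim\ell_i$ of $X\setminus Q$. Then $\|u\|_E\lesssim L^{-\eta(k-i)}\|u\|_{B_Q}$ for $u\in H(Q)$.
4. The $k$th largest singular value of the restriction map $H(\hat S)\to H(S)$ is $\lesssim k^{-2}$.
5. Let $2\le s<p$. If each $F_\alpha$ is supported near an aggregate $Q_\alpha$ and $\|F_\alpha\|_p\le c_\alpha\mu(Q_\alpha)^{1/p}$, then
$$\Big\|\sum F_\alpha\Big\|_s\lesssim_{s,p}\Big\|\sum c_\alpha1_{Q_\alpha}\Big\|_s.$$

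*Proof.* See the Appendix. ∎

We write $\mathcal M$ for the Hardy–Littlewood maximal operator. By doubling, it is bounded on $\ell^s$ for $s>1$.

### 2.2. Building a basis

Fix one system $\mathcal D$. All functions in this subsection are real and scalar.

We want nested local spaces of bounded dimension. Projecting a harmonic field onto a small space on every level would accumulate an error on every level. The next lemma arranges for each field to be changed only a bounded number of times along each branch of the tree.

**Lemma 2.6 (Trajectories).** Let $2<p\le p_0$ and $\varepsilon>0$. To each $Q$ and $u_Q\in H(Q)$ one can assign, linearly, a *trajectory* $u_S\in H(S)$, $S\prec Q$, with the following properties.

1. The changes $z_S=u_S-u_{\hat S}|_{B_S}$ satisfy
$$\Big\|\sum_{S\prec Q}|z_S|_S\,1_S\Big\|_p\le\varepsilon\,|u_Q|_Q\,\mu(Q)^{1/p}.$$
2. For each $S$, the parts $(u_{S'})_{S'\preceq S}$ of all trajectories started at strict ancestors of $S$ span a space of dimension $\lesssim_{\varepsilon,p}1$.

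*Proof.* Fix a large integer $D$. From the top level down, we construct flags
$$0=V_0(Q)\subset V_1(Q)\subset\dots\subset V_D(Q)\subset V_{D+1}(Q)=H(Q),$$
with $\dim V_l(Q)\le lD$ for $l\le D$. On the top level, take $V_D=0$.

Let $S$ be a child of $Q$, and let $\Phi:H(Q)\to H(S)$ be restriction, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. By Lemma 2.5(4), there is $\delta\lesssim D^{-2}$ with $\sigma_1\cdots\sigma_D\le\delta^D$. Let $U$ be spanned by the first $D$ left singular vectors. Then $\operatorname{dist}(\Phi u,U)\le\delta|u|_Q$ for all $u\in H(Q)$.

There is also an index $1\le i\le D$ such that
$$\operatorname{dist}\big(\Phi u,\Phi V_{i-1}(Q)\big)\le\delta|u|_Q\qquad\text{for all }u\in V_i(Q).$$
Otherwise, choose a violating unit vector for each $i$. Their images would span a $D$-dimensional volume greater than $\delta^D\ge\sigma_1\cdots\sigma_D$, which is impossible. Fix such an $i$ and put
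$$V_l(S)=\Phi V_l(Q)\quad(l<i),\qquad V_l(S)=\Phi V_{i-1}(Q)+U\quad(i\le l\le D).$$

A trajectory carries a label $l$ with $u_Q\in V_l(Q)$, and it starts with label $D+1$. On passing from $Q$ to $S$, there are two cases.

- If $l<i$, set $u_S=\Phi u_Q$ and keep the label.
- If $l\ge i$, let $u_S$ be the orthogonal projection of $\Phi u_Q$ onto $V_{l-1}(S)$, and lower the label by one.

Thus $|z_S|_S\le\delta|u_{\hat S}|_{\hat S}$, and $z_S=0$ unless the label drops. After the first step the label is at most $D$. The trajectory below $S$ is determined by its label at $S$ and, linearly, by $u_S\in V_l(S)$. This gives the dimension bound $D^3$.

For a trajectory started at $Q$, let $\mathcal S_r$ be the family of aggregates where the label drops for the $r$th time, $1\le r\le D+1$. Each family is disjoint. Put $\mathcal S_0=\{Q\}$, $z_Q=u_Q$, and
$$Z_r^p=\sum_{S\in\mathcal S_r}|z_S|_S^p\,\mu(S).$$
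For $S\in\mathcal S_r$, the field $u_{\hat S}$ is the sum of the $z_{S'}$ over the ancestors $S'\in\mathcal S_{r'}$, $r'<r$. If $\hat S\ne S'$, then
$$|z_{S'}|_{\hat S}^2\lesssim\min_S\mathcal M\big(|z_{S'}|^21_{\frac12B_{S'}}\big).$$
The maximal inequality on $\ell^{p/2}$ and Lemma 2.5(2) therefore give
$$\sum_{S\in\mathcal S_r,\ S\prec S'}|z_{S'}|_{\hat S}^p\,\mu(S)\lesssim_p|z_{S'}|_{S'}^p\,\mu(S'),$$
the terms with $\hat S=S'$ being immediate. Hence $Z_r\lesssim_p\delta\sum_{r'<r}Z_{r'}$. Since $\delta D\to0$ as $D\to\infty$, a large $D$ gives $\sum_{r\ge1}Z_r\le\varepsilon Z_0$. ∎

A *link* of level $i$ is an ordered pair $b=(S,S')$ of distinct aggregates in $\mathcal D_i$ at distance at most $4\ell_{i+1}$. Put $\mu_b=\mu(S)$ and $1_b=1_S$, and define $\lambda_b$ and $g_b$ by
$$\lambda_b(v)=\frac{v_S-v_{S'}}{\ell_i},\qquad\langle v,g_b\rangle=\mu_b\lambda_b(v).$$
Then $g_b$ is constant on each aggregate of level $i$, and $|g_b|\lesssim1/\ell_i$. "Near $b$" means near $S$.

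Let $\{\varphi_S\}_{S\in\mathcal D_i}$ be the partition of unity obtained by normalizing $(1-d(\cdot,S)/\ell_i)_+$. Define $I_iv=\sum_Sv_S\varphi_S$, so that $I_0=I$. Summing over links $b=(S,S')$ of level $i$, we have
$$\nabla I_iv=\sum_b\lambda_b(v)\,\alpha_b,\qquad(I_i-I_{i+1})v=\sum_b\lambda_b(v)\,\psi_b,\tag{2.1}$$
where
$$\alpha_b=\ell_i1_{S'}\nabla\varphi_S,\qquad\psi_b=\ell_i\frac{\mu(S')}{\mu(\hat S')}\varphi_S\varphi_{\hat S'}.$$
The first identity uses $\sum_S\nabla\varphi_S=0$. The second uses that the average over a parent is a convex combination of the averages over its children. Both $\alpha_b$ and $\psi_b$ are supported near $b$, and $|\alpha_b|+|\nabla\psi_b|+|\psi_b|/\ell_i\lesssim1$.

**Proposition 2.7 (Nested flows).** For every link $a$ there is a field $y_a$, supported near $a$, with
$$\nabla^*y_a=g_a,\qquad\|y_a\|^2\lesssim\mu_a.$$
Moreover, for each $Q\in\mathcal D_k$, the restrictions to $Q$ of all $y_a$ with level at least $k$ span a space of dimension $\lesssim1$.

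*Proof.* We will choose a large integer $m$, and then a small $\varepsilon$ in Lemma 2.6. Put $\vartheta=L^{-m}$. Let $a$ have level $j$.

*Step 1: a flow that is locally almost harmonic.* Take a ball $B$ of radius comparable to $\ell_j$ that contains both aggregates of $a$. Let $0\le\omega\le1$ equal one on $2B$, vanish outside $3B$, and satisfy $|\nabla\omega|\lesssim1/\ell_j$. The Poincaré inequality gives $|\langle v,g_a\rangle|\lesssim\mu_a^{1/2}\|\omega^{1/2}\nabla v\|$. By the Riesz representation theorem, there is $w$ such that $\xi=\omega\nabla w$ satisfies
$$\nabla^*\xi=g_a,\qquad\|\omega^{1/2}\nabla w\|^2\lesssim\mu_a.$$
If $j\le m$, set $u_a=\xi$ and $t_{ab}=0$ for all $b$. Otherwise put $n=j-m$, and define $u_S\in H(S)$ for $S\in\mathcal D_n$ as follows.

If $\omega(o_S)<\vartheta^{1/2}$, set $u_S=0$. In this case $\|\xi\|_{B_S}\lesssim\vartheta^{1/4}\|\omega^{1/2}\nabla w\|_{B_S}$.

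If $\omega(o_S)\ge\vartheta^{1/2}$, choose $\phi$ supported in $B_S^\circ$ so that $w-\phi$ is harmonic there, and set $u_S=\omega(o_S)\nabla(w-\phi)$. Then
$$\omega(o_S)\|\nabla\phi\|^2=\langle(\omega(o_S)-\omega)\nabla w,\nabla\phi\rangle+\langle g_a,\phi\rangle.$$
Since $X$ has diameter $\gtrsim\ell_j$, for large $m$ the function $\phi$ vanishes on a nearby ball of the size of $B_S$. The Poincaré inequality then gives $\|\phi\|\lesssim\ell_n\|\nabla\phi\|$. Also $|\omega-\omega(o_S)|\lesssim\vartheta$ on $B_S$. Therefore
$$\|u_S-\xi\|_{B_S}\lesssim\vartheta^{3/4}\|\omega^{1/2}\nabla w\|_{B_S}+\vartheta\,\mu(S)^{1/2}.$$
The balls $B_S$ have bounded overlap, so
$$\sum_{S\in\mathcal D_n}\|u_S-\xi\|_{B_S}^2\lesssim\vartheta^{1/2}\mu_a,\qquad\sum_{S\in\mathcal D_n}\|u_S\|_{B_S}^2\lesssim\mu_a.\tag{2.2}$$

*Step 2: an exact identity.* Continue each $u_S$ along its trajectory. For $i\le n$, put
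$$u^{(i)}=\sum_{S\in\mathcal D_i}u_S1_S,\qquad e^{(i)}=\xi-u^{(i)},\qquad u_a=u^{(0)}.$$
Telescoping gives
$$\langle\nabla v,e^{(0)}\rangle=\langle\nabla I_nv,e^{(n)}\rangle+\sum_{i<n}\Big[\langle\nabla I_iv,e^{(i)}-e^{(i+1)}\rangle+\langle\nabla(I_i-I_{i+1})v,e^{(i+1)}\rangle\Big].$$
By (2.1), this says
$$g_a=\nabla^*u_a+\sum_bt_{ab}\,g_b,\tag{2.3}$$
where $t_{ab}=0$ for $b$ of level above $n$, and
$$\mu_bt_{ab}=\begin{cases}\langle\alpha_b,\xi-u^{(n)}\rangle,&b\text{ of level }n,\\[2pt]\langle\alpha_b,u^{(i+1)}-u^{(i)}\rangle+\langle\psi_b,g_a\rangle-\langle\nabla\psi_b,u^{(i+1)}\rangle,&b\text{ of level }i<n.\end{cases}\tag{2.4}$$
Define the flows by induction on the level:
$$y_a=u_a+\sum_bt_{ab}\,y_b.\tag{2.5}$$
Then $\nabla^*y_a=g_a$. Both $u_a$ and $\tau_a:=\sum_b|t_{ab}|1_b$ are supported near $a$, with constants independent of $m$ and $\varepsilon$. Summing a geometric series shows that $y_a$ is supported near $a$.

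*Step 3: the coefficients are small.* We use a consequence of doubling. Suppose $\tau$ is constant on aggregates of level $i$, is supported near some $Q\in\mathcal D_k$ with $k\ge i$, and satisfies $\|\tau\|\le L^{-\eta'(k-i)}\mu(Q)^{1/2}$. If $p_1>2$ is close enough to $2$, depending on $\eta'$ and $C_0$, then
$$\|\tau\|_{p_1}\lesssim L^{-\eta'(k-i)/2}\mu(Q)^{1/p_1}.\tag{2.6}$$
Below, $\eta'>0$ depends only on $C_0$. Fix $2<p<p_1<p_0$ accordingly, and use this $p$ in Lemma 2.6.

Substitute $u^{(i)}=u^{(n)}+\sum z_S1_S$ into (2.4), where the sum is over levels $i$ to $n-1$. This splits $t_{ab}$ into one contribution from $\xi-u^{(n)}$ and one from each $z_S$. The function $\tau_a$ is bounded by the sum of the corresponding functions $\tau'$ and $\tau^S$.

For $u\in H(S)$, the pairing $\langle\nabla\psi_b,u1_S\rangle$ vanishes if $\psi_b$ is supported in $S^\circ$. So for $b$ of level $i$, only the boundary layer of Lemma 2.5(3) contributes. If $S$ has level $k$, the level-$i$ part of $\tau^S$ therefore has norm $\lesssim L^{-\eta(k-i)}\|z_S\|_{B_S}$, for $i\le k$. By (2.6),
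$$\|\tau^S\|_{p_1}\lesssim|z_S|_S\,\mu(S)^{1/p_1}.$$
Lemma 2.5(5), Lemma 2.6 and (2.2) give $\|\sum_S\tau^S\|_p\lesssim_m\varepsilon\,\mu_a^{1/p}$.

By (2.2), the level-$i$ part of $\tau'$ has norm $\lesssim\vartheta^{1/4}\mu_a^{1/2}$. For $i<n$ we also have $|\langle\psi_b,g_a\rangle|\lesssim\mu_b\ell_i/\ell_j$. Together with the boundary layer estimate, this gives the second bound
$$\big(L^{-(j-i)}+L^{-\eta(n-i)}\big)\mu_a^{1/2}.$$
The geometric mean of the two bounds is $\lesssim L^{-\eta'(j-i)}\mu_a^{1/2}$. Apply (2.6) and sum over $i\le j-m$. We obtain
$$\|\tau_a\|_p\le\gamma\,\mu_a^{1/p},\qquad\gamma=CL^{-\eta'm/2}+C_m\varepsilon.\tag{2.7}$$
Lemma 2.5(2), Lemma 2.5(5) and Lemma 2.6 likewise give $\|u_a\|_p\lesssim_m\mu_a^{1/p}$. This last bound is immediate when $j\le m$.

*Step 4: energy.* Give sequences indexed by links the norm $\|c\|_*=\|\sum_a|c_a|1_a\|$, and put $(cT)_b=\sum_ac_at_{ab}$. By (2.7) and Lemma 2.5(5),
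$$\|cT\|_*\le\Big\|\sum_a|c_a|\tau_a\Big\|\lesssim\gamma\|c\|_*.$$
Choose $m$, and then $\varepsilon$, so that $\|cT\|_*\le\frac12\|c\|_*$. Expanding (2.5) in a Neumann series gives $y_a=\sum_bc_bu_b$ with $\|c\|_*\le2\mu_a^{1/2}$. Lemma 2.5(5) now gives $\|y_a\|\lesssim\mu_a^{1/2}$.

*Step 5: dimension.* Fix $Q\in\mathcal D_k$. For $a$ of level at least $k$, put
$$\tilde y_a=u_a+\sum_{\operatorname{level}(b)<k}t_{ab}\,y_b.$$
By (2.5) and induction, these fields span the same space as the $y_a$ of level at least $k$. Only boundedly many of those with level at most $k+m$ are nonzero on $Q$.

Suppose $a$ has level above $k+m$. A flow $y_b$ of level below $k$ is nonzero on $Q$ only if $b$ is near $Q$. By (2.4), $\tilde y_a|_Q$ is therefore a linear function, the same for all such $a$, of two pieces of data on each of the boundedly many $S\in\mathcal D_k$ near $Q$. These are the constant value of $g_a$ on $S$ and the trajectory $(u_{S'})_{S'\preceq S}$. By Lemma 2.6(2), the data lie in a space of bounded dimension. ∎

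## 3. Multilevel estimates

### 3.1. Stability of local corrections

For a nonsymmetric matrix, corrections on successive levels are not orthogonal. The next lemma shows that they can still be chosen square summable, provided the test spaces have bounded local dimension.

**Lemma 3.1 (Square-summable corrections).** For each aggregate $Q$, let $E_Q$ and $W_Q$ be spaces of fields on $Q$, with $\dim W_Q\le N$. Assume that restriction to a child $S$ maps $E_Q$ into $E_S$ and $W_Q$ into $W_S$. Let $F$ be a field and $0<\varepsilon<1$.

Then there are $r_Q\in F|_Q+E_Q$, with orthogonal projections $\rho_Q$ onto $W_Q$, such that
$$\|r_Q\|_Q\lesssim_\varepsilon\|F\|_Q,\qquad\sum_S\Big(\|r_S-r_{\hat S}\|_S^2+\|\rho_S-\rho_{\hat S}\|_S^2\Big)\lesssim_{N,\varepsilon}\|F\|^2,\tag{3.1}$$
and
$$|\langle e,\rho_Q\rangle_Q|\le\varepsilon\|e\|_Q\|\rho_Q\|_Q\qquad(e\in E_Q).\tag{3.2}$$

*Proof.* Let $\Pi_Q^E$ and $\Pi_Q^W$ be the orthogonal projections onto $E_Q$ and $W_Q$. For $0\le\sigma\le\frac12$, let $r_Q(\sigma)$ minimize
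$$\mathcal E_Q(G)=\|G\|_Q^2-\sigma\|\Pi_Q^WG\|_Q^2$$
over $G\in F|_Q+E_Q$. Nestedness of the $W_Q$ gives, summing over the children $S$ of $Q$,
$$\mathcal E_Q(G)=\sum_S\mathcal E_S(G)+\sigma\sum_S\|\Pi_S^WG-\Pi_Q^WG\|_S^2.$$
Nestedness of the $E_Q$ and minimality give
$$\mathcal E_S(r_Q(\sigma))\ge\mathcal E_S(r_S(\sigma))+\tfrac12\|r_Q(\sigma)-r_S(\sigma)\|_S^2.$$
Sum these relations over the tree. With $\mathbf r_Q(\sigma)=(r_Q(\sigma),\Pi_Q^Wr_Q(\sigma))$, we get
$$\sum_S\|\mathbf r_S(\sigma)-\mathbf r_{\hat S}(\sigma)\|_S^2\lesssim\|F\|^2,\qquad\tfrac14\le\sigma\le\tfrac12.\tag{3.3}$$

The minimizer depends rationally on $\sigma$. Put
$$T_Q=\Pi_Q^E\Pi_Q^W\Pi_Q^E,\qquad a_Q=\Pi_Q^E\Pi_Q^Wr_Q(0).$$
Then $T_Q$ has rank at most $N$ and spectrum in $[0,1]$, the vector $a_Q$ lies in its range, and
$$r_Q(\sigma)=r_Q(0)+\sigma(I-\sigma T_Q)^{-1}a_Q.$$
Choose a smooth function $\zeta$ on $[0,1]$ with $\zeta(c)=1/c$ for $c\ge\varepsilon^2$, and define
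$$r_Q=r_Q(0)-\zeta(T_Q)a_Q.$$
The first bound in (3.1) is immediate.

For the second, fix $S$. Let $c_1,\dots,c_n$, with $n\le2N$, be the distinct nonzero eigenvalues of $T_S$ and $T_{\hat S}$. For suitable pairs of fields $x_i$ on $S$,
$$\mathbf r_S(\sigma)-\mathbf r_{\hat S}(\sigma)=x_0+\sum_{i=1}^n\frac{\sigma x_i}{1-\sigma c_i}=:g(\sigma),$$
and
$$(r_S-r_{\hat S},\ \rho_S-\rho_{\hat S})=x_0-\sum_{i=1}^n\zeta(c_i)x_i.$$
The product $g(\sigma)\prod_i(1-\sigma c_i)$ is a polynomial of degree at most $2N$. Its coefficients are therefore $\lesssim_N\|g\|_{L^2(1/4,1/2)}$. The same bound follows for the Taylor coefficients of $g$ up to order $2N$, which are $x_0$ and the moments $\sum_ic_i^kx_i$, $k<2N$.

Now replace $\zeta$ by its interpolating polynomial at the $c_i$. By Newton's formula, the coefficients of this polynomial are $\lesssim_N\|\zeta\|_{C^{2N}}$, however close the nodes are. Thus
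$$\Big\|x_0-\sum_i\zeta(c_i)x_i\Big\|_S\lesssim_{N,\varepsilon}\|g\|_{L^2(1/4,1/2)}.$$
Square, sum over $S$, and integrate (3.3) in $\sigma$. This proves (3.1).

Finally, $b:=\Pi_Q^E\rho_Q=(I-T_Q\zeta(T_Q))a_Q$ lies in the spectral subspace of $T_Q$ for $[0,\varepsilon^2]$. Hence
$$\|b\|^2=\langle\rho_Q,\Pi_Q^Wb\rangle\le\|\rho_Q\|\,\langle T_Qb,b\rangle^{1/2}\le\varepsilon\|\rho_Q\|\|b\|,$$
which gives (3.2). ∎

### 3.2. A local approximation property

**Proposition 3.2.** There is a constant $t_0\lesssim1$ with the following property. Let $A$ be elliptic, let $\mathcal D$ be one of the systems, and let $f$ be a vector. Then there are vectors $h_Q$ and numbers $\beta_Q\ge0$ such that $\sum_Q\beta_Q^2\lesssim\|\nabla f\|^2$ and
$$\min_{c\in\mathbb C^q}\|f-h_Q-c\|_B+\ell(Q)^2\|Ah_Q\|_B\lesssim\ell(Q)\beta_Q\tag{3.4}$$
for every ball $B$ of radius $t$ with $t_0\le t\le\ell(Q)$ and $8B\subset Q$.

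*Proof.* *Step 1: choice of spaces.* For $Q\in\mathcal D_k$, let $W_Q$ be spanned by the restrictions to $Q$ of the flows $y_a$ of level at least $k$, placed in any of the $q$ components. Let
$$E_Q=\{\nabla h|_Q:\ Ah\text{ is constant on }Q^\circ\}.$$
Both families are nested, and $\dim W_Q\lesssim1$ by Proposition 2.7. Every $y\in W_Q$ has constant divergence: there is $\kappa\in\mathbb C^q$ with $\langle\nabla\phi,y\rangle=\langle\phi,\kappa\rangle$ for all $\phi$ supported in $Q^\circ$.

Apply Lemma 3.1 with $F=\nabla f$ and a small $\varepsilon$, to be chosen. Write $r_Q=\nabla(f-h_Q)|_Q$, where $Ah_Q$ is constant on $Q^\circ$.

The bound (3.2) extends to all gradients. Given $v$, the Lax–Milgram lemma provides $w$, supported in $Q^\circ$ and of mean zero, such that $\langle A(v+w),\phi\rangle=0$ for every $\phi$ with the same two properties. It satisfies $\|\nabla w\|\le\Lambda\|\nabla v\|_Q$. Then $\nabla(v+w)|_Q\in E_Q$, and $\nabla w$ is orthogonal to $W_Q$. Consequently,
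$$|\langle\nabla v,\rho_Q\rangle_Q|\lesssim\varepsilon\|\nabla v\|_Q\|\rho_Q\|_Q.\tag{3.5}$$

Put $r_i=\sum_{S\in\mathcal D_i}r_S1_S$, define $\rho_i$ in the same way, and let
$$\delta_i=\|r_i-r_{i+1}\|+\|\rho_i-\rho_{i+1}\|.$$
By (3.1), $\sum\delta_i^2\lesssim_\varepsilon\|\nabla f\|^2$. For $Q\in\mathcal D_k$ and $i<k$, define
$$D_i=\|r_k-r_i\|_Q+\|\rho_k-\rho_i\|_Q,\qquad\Gamma_Q=\|\nabla f\|_Q+\sum_{i<k}\ell_iD_i.$$
We have $(\sum_{Q\in\mathcal D_k}D_i^2)^{1/2}\lesssim\sum_{i\le j<k}\delta_j$. Young's inequality for convolutions gives
$$\sum_Q\ell(Q)^{-2}\Gamma_Q^2\lesssim_\varepsilon\|\nabla f\|^2.\tag{3.6}$$

*Step 2: the flows control the error.* Fix $Q\in\mathcal D_k$, and write $v=f-h_Q$, $\rho=\rho_Q$ and $\Gamma=\Gamma_Q$. In Steps 2 and 3, constants do not depend on $\varepsilon$ unless indicated.

Suppose $y$ is supported in $Q$, and $y|_S\in W_S$ for all $S\in\mathcal D_i$. Then $y$ is orthogonal to $r_i-\rho_i$, so
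$$\langle\nabla v-\rho,y\rangle=\langle G_i,y\rangle,\qquad G_i=(r_k-r_i)-(\rho_k-\rho_i),\qquad\|G_i\|_Q\le D_i.\tag{3.7}$$

Let $B$ have radius $t$, with $1/\varepsilon\le t\le\ell_k$ and $8B\subset Q$. Let $n$ be the largest level with $\ell_n\le\varepsilon t$, and set
$$Z=\|\rho\|_{4B}+\frac{\Gamma}{\varepsilon^2t}.$$
Consider the links of level $i\le n$ that contribute to (2.1) on $3B$. For small $\varepsilon$, their flows are supported in $4B$, with bounded overlap. Componentwise, $\mu_b\lambda_b(v)=\langle\nabla v,y_b\rangle$. So (3.7) gives
$$\Big(\sum_b\mu_b|\lambda_b(v)|^2\Big)^{1/2}\lesssim\|\rho\|_{4B}+D_i.$$
Insert this in (2.1), and use $v-I_nv=\sum_{i<n}(I_i-I_{i+1})v$ and $D_n\le\Gamma/\ell_n$. We obtain
$$D_n\lesssim\varepsilon Z,\qquad\|\nabla I_nv\|_{3B}\lesssim Z,\qquad\|v-I_nv\|_{3B}\lesssim\varepsilon tZ.\tag{3.8}$$

*Step 3: absorbing $\rho$.* Let $0\le\chi\le1$ equal one on $B$, vanish outside $2B$, and satisfy $|\nabla\chi|\lesssim1/t$. For $i\le n$, let $\chi_i$ equal $\chi(o_S)$ on each $S\in\mathcal D_i$. Then $\chi_0=\chi$, each $\chi_i$ is supported in $3B$, and $|\chi_i-\chi_{i+1}|\lesssim\ell_i/t$. We have
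$$\|\rho\|_B^2\le\langle\rho,\chi\rho\rangle=\langle\rho-\nabla v,\chi\rho\rangle+\langle\nabla(v-I_nv),\chi\rho\rangle+\langle\nabla I_nv,\chi\rho\rangle.$$
Each of the three terms has modulus $\lesssim\varepsilon Z^2$, as follows.

- For the first, write $\chi\rho=\chi_n\rho+\sum_{i<n}(\chi_i-\chi_{i+1})\rho$. By nestedness, (3.7) applies to each summand on its own level. The total is $\lesssim(D_n+\Gamma/t)Z\lesssim\varepsilon Z^2$.
- For the second, put $w=v-I_nv$. Replacing $\chi\nabla w$ by $\nabla(\chi w)$ costs $\lesssim t^{-1}\|w\|_{3B}Z$. Next, $\langle\nabla(\chi w),\rho\rangle=\langle\chi w,\kappa\rangle$, where $\kappa$ is the constant divergence of $\rho$. Testing with $\chi$ shows $|\kappa|\mu(B)^{1/2}\lesssim Z/t$. Now use (3.8).
- For the third, $\|\chi\rho-\chi_n\rho_n\|\lesssim\varepsilon Z$. By (3.5) on each $S\in\mathcal D_n$, we have $|\langle\nabla I_nv,\chi_n\rho_n\rangle|\lesssim\varepsilon\|\nabla I_nv\|_{3B}\|\rho_n\|_{3B}\lesssim\varepsilon Z^2$.

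Therefore
$$t\|\rho\|_B\lesssim\varepsilon^{1/2}\big(t\|\rho\|_{4B}+\varepsilon^{-2}\Gamma\big).\tag{3.9}$$
Let $Y$ be the supremum of $t\|\rho\|_B$ over all balls with $t\le\ell_k$ and $8B\subset Q$. The ball $4B$ is covered by boundedly many balls of radius $t/2$ centered in $4B$, and these are admissible. Hence $t\|\rho\|_{4B}\lesssim Y$. For $t<1/\varepsilon$, the first bound in (3.1) gives $t\|\rho\|_B\lesssim_\varepsilon\Gamma$. So (3.9) yields
$$Y\le C\varepsilon^{1/2}Y+C_\varepsilon\Gamma.$$
Fix $\varepsilon$ small enough that the first term is absorbed. Then $Y\lesssim\Gamma$. By (3.8) and the Poincaré inequality for $I_nv$,
$$\min_c\|f-h_Q-c\|_B\lesssim tZ\lesssim\Gamma_Q.\tag{3.10}$$

*Step 4: the sources.* Choose $t_0\ge1/\varepsilon$ so large that $S^\circ$ contains a ball of radius comparable to $\ell(S)$ whenever $\ell(S)\ge t_0$. For such $S$, let $s_S$ be the value of $Ah_S$ on $S^\circ$. Testing $A(h_S-h_{\hat S})$ with a Lipschitz bump on that ball gives
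$$\ell(S)\,|s_S-s_{\hat S}|\,\mu(S)^{1/2}\lesssim\|r_S-r_{\hat S}\|_S.$$
On the top level the source is zero, because $Ah$ always has mean zero. Summing along ancestors,
$$\Big(\sum_{Q\in\mathcal D_k}\ell_k^2|s_Q|^2\mu(Q)\Big)^{1/2}\lesssim\sum_{j\ge k}L^{k-j}\delta_j.$$
Put $\beta_Q=\Gamma_Q/\ell(Q)+\ell(Q)|s_Q|\mu(Q)^{1/2}$ if $\ell(Q)\ge t_0$, and $\beta_Q=0$ otherwise. The result follows from (3.6), (3.10) and Young's inequality. ∎

### 3.3. Proof of Theorem 2.3

Fix $f$, and let $t=2^k\ge\max(t_0,4)$. Put
$$w_t=f-(I+t^2A)^{-1}f=t^2A(I+t^2A)^{-1}f.$$
We first show that
$$\sum_tt^{-2}\|w_t\|^2\lesssim\|\nabla f\|^2.\tag{3.11}$$

Cover $X$ by balls $B_i$ of radius $t$ whose centers form a maximal $t$-separated set. For each $i$, choose an aggregate $Q_i\supset80B_i$ from one of the systems, with $10t\le\ell(Q_i)\lesssim t$. Each aggregate is chosen for boundedly many pairs $(t,i)$. Proposition 3.2 gives vectors $h_i$ and numbers $\beta_i=\beta_{Q_i}$ with
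$$t^{-1}\|f-h_i\|_{10B_i}+t\|Ah_i\|_{10B_i}\lesssim\beta_i,\qquad\sum_t\sum_i\beta_i^2\lesssim\|\nabla f\|^2.$$

Let $\{\varphi_i\}$ be a partition of unity with $\varphi_i$ supported in $2B_i$ and $|\nabla\varphi_i|\lesssim1/t$. Put $g=\sum\varphi_ih_i$. Then $\|f-g\|^2\lesssim t^2\sum\beta_i^2$. Lemma 2.5(1), applied to $h_{i'}-h_i$, gives
$$\|\nabla(g-h_i)\|_{3B_i}\lesssim\sum_{i':\ 2B_{i'}\cap4B_i\ne\emptyset}\beta_{i'}.$$
For any vector $z$,
$$\langle Af,z\rangle=\langle f-g,A^*z\rangle+\sum_i\langle Ah_i,\varphi_iz\rangle+\sum_i\langle K\nabla(g-h_i),\nabla(\varphi_iz)\rangle.$$
Hence
$$|\langle Af,z\rangle|\lesssim\Big(\sum_i\beta_i^2\Big)^{1/2}\big(t\|A^*z\|+t^{-1}\|z\|+\|\nabla z\|\big).$$
Take $z=(I+t^2A^*)^{-1}w_t$. Coercivity bounds the last factor by a constant times $t^{-1}\|w_t\|$, and $\|w_t\|^2=t^2\langle Af,z\rangle$. Thus $t^{-2}\|w_t\|^2\lesssim\sum_i\beta_i^2$. Sum over finitely many $t$, with $J$ large enough, and pass to the limit. This proves (3.11).

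Let $\sigma_i$ be the singular values of $A$, and let $f_i$ be the coefficients of $f$ in the right singular vectors. Then
$$2\|w_t\|^2\ge\min_u\big(\|f-u\|^2+t^4\|Au\|^2\big)=\sum_i\frac{t^4\sigma_i^2}{1+t^4\sigma_i^2}|f_i|^2.$$
For $0\le\sigma\le\|A\|\lesssim1$, we have $\sum_tt^2\sigma^2/(1+t^4\sigma^2)\gtrsim\sigma$. Therefore (3.11) gives
$$\langle|A|f,f\rangle\lesssim\|\nabla f\|^2.$$
The same bound holds for $|A^*|$, because $A^*$ is elliptic.

Finally, the singular value decomposition and the Cauchy–Schwarz inequality give
$$\langle A_sf,f\rangle\le|\langle Af,f\rangle|\le\|f\|_{|A|}\|f\|_{|A^*|}.\tag{3.12}$$
The upper bound for either factor now implies the lower bound for the other. ∎

**Remark 3.3 (Nonsingular matrices).** Elliptic matrices annihilate constants, but the conclusion passes to two nonsingular versions.

First, for $\alpha>0$, accretivity gives $(A+\alpha I)^*(A+\alpha I)\sim(|A|+\alpha I)^2$. Operator monotonicity of the square root yields $|A+\alpha I|\sim A_s+\alpha I$, uniformly in $\alpha$.

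Second, consider the finite element matrix of Example 2.4 with Dirichlet conditions on the whole boundary. Glue two copies of the mesh along the boundary. The result is a mesh of a compact Lipschitz manifold, so it satisfies Assumption 2.1. The doubled matrix commutes with the reflection that exchanges the copies. Its restriction to odd vectors is unitarily equivalent to the Dirichlet matrix, which therefore inherits the theorem.

## 4. Consequences for nonsymmetric AMG

We first show that, for sectorial matrices, Galerkin stability and Kato's estimate are the same question.

**Proposition 4.1.** Let $A$ be any matrix with $A_s$ positive definite and $|\langle Au,v\rangle|\le\Lambda\|u\|_{A_s}\|v\|_{A_s}$. Put
$$\kappa_1=\max_{v\ne0}\frac{\|v\|_{|A|}}{\|v\|_{A_s}},\qquad\kappa_2=\max_{v\ne0}\frac{\|v\|_{|A^*|}}{\|v\|_{A_s}}.$$
Then $\kappa_1,\kappa_2\ge1$, and the Galerkin projections $\Pi=P(P^*AP)^{-1}P^*A$, with $P$ of full column rank, satisfy
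$$\frac{\kappa_1\kappa_2}{16\Lambda}\le\sup_P\|\Pi\|_{|A|}\le\Lambda\kappa_1\kappa_2.$$

*Proof.* The bounds $\kappa_i\ge1$ follow from $\|A_s\|\le\|A\|$. Céa's lemma gives $\|\Pi\|_{A_s}\le\Lambda$, and (3.12) gives $\|v\|_{A_s}\le\kappa_2\|v\|_{|A|}$. These imply the upper bound.

If $P$ has the single column $v$, then
$$\|\Pi\|_{|A|}=\frac{\|v\|_{|A|}\|v\|_{|A^*|}}{|\langle Av,v\rangle|}.$$
Let $v_1,v_2$ be $A_s$-unit vectors attaining $\kappa_1,\kappa_2$. Consider $v=v_1+\theta v_2$ for the three cube roots of unity $\theta$. By the triangle inequality, $\|v\|_{|A|}<\kappa_1/2$ for at most one root, and $\|v\|_{|A^*|}<\kappa_2/2$ for at most one. A remaining root gives the lower bound, since $\|v\|_{A_s}\le2$. ∎

Following [23], $P$ has the *fractional approximation property* FAP$(\beta,\eta)$ with respect to a positive definite $\mathcal A$, with constant $K_P$, if
$$\min_{v_c}\|v-Pv_c\|_{\mathcal A^\eta}^2\le K_P\|\mathcal A\|^{\eta-2\beta}\langle\mathcal A^{2\beta}v,v\rangle\quad\text{for all }v.$$
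The weak approximation property is FAP$(1/2,0)$.

**Corollary 4.2.** Let $A$ be one of the nonsingular matrices of Remark 3.3.

1. *Approximation.* For $0\le\beta\le\frac12$ and $0\le\eta\le1$, the best FAP$(\beta,\eta)$ constants with respect to $|A|$, $|A^*|$ and $A_s$ are comparable.
2. *Stability.* For full-rank $R,P$ with $R^*AP$ nonsingular, $\|\Pi\|_{|A|}$ is comparable to $1/\gamma$, where
$$\gamma=\min_{x\ne0}\max_{y\ne0}\frac{|\langle APx,Ry\rangle|}{\|Px\|_{A_s}\|Ry\|_{A_s}}.$$
In particular, $R=P$ is stable for every $P$.
3. *Equivalence of inner products.* For the finite element matrices of Example 2.4, let $P$ be nodal interpolation from any nested, shape-regular, quasi-uniform coarser mesh. Then $|P^*AP|\sim P^*|A|P$, independent of the ratio of the mesh sizes.
4. *Convergence.* Let $M\sim A_s$ be a Hermitian positive definite preconditioner, such as a uniform multigrid preconditioner for the Hermitian part. There are $\omega>0$, $C$ and $\varrho<1$, independent of problem size, with
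$$\|(I-\omega M^{-1}A)^k\|_{|A|}\le C\varrho^k.$$

*Proof.* Part 1 follows from Theorem 2.3 and operator monotonicity of $x^s$ for $0\le s\le1$.

For part 2, let $\tilde A=A_s^{-1/2}AA_s^{-1/2}$. It is bounded and has Hermitian part $I$, so its inverse is bounded too. Let $\tilde P$ and $\tilde R$ be orthonormal bases for the ranges of $A_s^{1/2}P$ and $A_s^{1/2}R$. Then
$$A_s^{1/2}\Pi A_s^{-1/2}=\tilde P(\tilde R^*\tilde A\tilde P)^{-1}\tilde R^*\tilde A,$$
whose norm is comparable to $1/\gamma$. Theorem 2.3 transfers this to the $|A|$-norm. If $R=P$, then $\gamma\ge1$.

For part 3, $P^*AP$ is the matrix of the same form on the coarser mesh. Applying the theorem on both meshes gives $|P^*AP|\sim P^*A_sP\sim P^*|A|P$.

For part 4, the matrix $M^{-1/2}AM^{-1/2}$ is bounded and has uniformly positive Hermitian part. So $I-\omega M^{-1}A$ is a uniform contraction in the $M$-norm for a small fixed $\omega$. Since $M\sim|A|$, the bound follows. ∎

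## 5. Discussion

For elliptic matrices on graphs with doubling and a Poincaré inequality, the $\sqrt{A^*A}$-norm is equivalent to the graph energy. The structural hypotheses of [23] can then be checked without singular vectors. The weak approximation property becomes the classical one for $A_s$, and stability becomes an inf-sup condition between sparse matrices. For finite element hierarchies with bounded measurable coefficients, stability and equivalence of inner products hold with $R=P$. No approximation property beyond the weak one is needed, whereas the corresponding results in [23] require stronger ones.

There are three limitations.

- The constants depend on $\Lambda$, and they must. For periodic one-dimensional upwind advection, $|A|$ has eigenvalues $2|\sin(\theta/2)|$ and $A_s$ has eigenvalues $2\sin^2(\theta/2)$. The hyperbolic problems in the experiments of [23] are therefore outside the theorem.
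- The W-cycle theorem of [23] also needs an approximation property of power greater than $1/2$, which Theorem 2.3 does not supply.
- The constants produced by the proof are large, and no attempt was made to optimize them.

Lemma 3.1 does not use ellipticity. It is natural to ask whether it can be combined with aggregates aligned with the flow, to describe $\sqrt{A^*A}$ for advection-dominated problems uniformly in the Péclet number.

## References

[1] S. Armstrong, T. Kuusi, and J.-C. Mourrat, *Quantitative Stochastic Homogenization and Large-Scale Regularity*, Springer, 2019.

[2] P. Auscher and T. Coulhon, *Riesz transform on manifolds and Poincaré inequalities*, Ann. Sc. Norm. Super. Pisa Cl. Sci., 4 (2005).

[3] P. Auscher, S. Hofmann, M. Lacey, A. McIntosh, and Ph. Tchamitchian, *The solution of the Kato square root problem for second order elliptic operators on $\mathbb R^n$*, Ann. of Math., 156 (2002).

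[4] P. Auscher, S. Hofmann, A. McIntosh, and Ph. Tchamitchian, *The Kato square root problem for higher order elliptic operators and systems on $\mathbb R^n$*, J. Evol. Equ., 1 (2001).

[5] P. Auscher, A. J. Morris, and A. Rosén, *Quadratic estimates for degenerate elliptic systems on manifolds with lower Ricci curvature bounds and boundary value problems*, preprint, 2022.

[6] N. Badr and E. Russ, *Interpolation of Sobolev spaces, Littlewood–Paley inequalities and Riesz transforms on graphs*, Publ. Mat., 53 (2009).

[7] L. Bandara, A. F. M. ter Elst, and A. McIntosh, *Square roots of perturbed subelliptic operators on Lie groups*, Studia Math., 216 (2013).

[8] L. Bandara and A. McIntosh, *The Kato square root problem on vector bundles with generalised bounded geometry*, J. Geom. Anal., 26 (2016).

[9] M. Bebendorf and W. Hackbusch, *Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003).

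[10] A. Bonito and J. E. Pasciak, *Numerical approximation of fractional powers of regularly accretive operators*, IMA J. Numer. Anal., 37 (2017).

[11] M. Brezina, T. Manteuffel, S. McCormick, J. Ruge, and G. Sanders, *Towards adaptive smoothed aggregation ($\alpha$SA) for nonsymmetric problems*, SIAM J. Sci. Comput., 32 (2010).

[12] M. Christ, *A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral*, Colloq. Math., 60/61 (1990).

[13] R. Coifman, P. Jones, and S. Semmes, *Two elementary proofs of the $L^2$ boundedness of Cauchy integrals on Lipschitz curves*, J. Amer. Math. Soc., 2 (1989).

[14] D. Cruz-Uribe and C. Rios, *The Kato problem for operators with weighted ellipticity*, Trans. Amer. Math. Soc., 367 (2015).

[15] A. Culiuc and S. Treil, *The Carleson embedding theorem with matrix weights*, Int. Math. Res. Not., 2019.

[16] J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., 95 (1985).

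[17] P. Hajłasz and P. Koskela, *Sobolev met Poincaré*, Mem. Amer. Math. Soc., 145 (2000).

[18] T. Hytönen and A. Kairema, *Systems of dyadic cubes in a doubling metric space*, Colloq. Math., 126 (2012).

[19] T. Kato, *A generalization of the Heinz inequality*, Proc. Japan Acad., 37 (1961).

[20] S. Keith and X. Zhong, *The Poincaré inequality is an open ended condition*, Ann. of Math., 167 (2008).

[21] B. Kleiner, *A new proof of Gromov's theorem on groups of polynomial growth*, J. Amer. Math. Soc., 23 (2010).

[22] J. Lottes, *Towards Robust Algebraic Multigrid Methods for Nonsymmetric Problems*, Springer, 2017.

[23] T. A. Manteuffel and B. S. Southworth, *Convergence in norm of nonsymmetric algebraic multigrid*, SIAM J. Sci. Comput., 41 (2019); arXiv:1806.04274.

[24] A. McIntosh, *On the comparability of $A^{1/2}$ and $A^{*1/2}$*, Proc. Amer. Math. Soc., 32 (1972).

[25] R. Nabben and L. Rooch, *Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods*, arXiv:2604.21815.

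[26] K. Nyström, *The kinetic Kato square root problem*, arXiv:2611.03104.

[27] J. E. Pasciak and P. S. Vassilevski, *Exact de Rham sequences of spaces defined on macro-elements in two and three spatial dimensions*, SIAM J. Sci. Comput., 30 (2008).

[28] B. S. Southworth and T. A. Manteuffel, *On compatible transfer operators in nonsymmetric algebraic multigrid*, arXiv:2307.05900.

## Appendix

*Proof of Lemma 2.5.*

(1) Let $\chi$ equal one on $B(x,t+1)$, vanish outside $B(x,t+s-2)$, and satisfy $|\nabla\chi|\lesssim1/s$. For any $u$,
$$\nabla(\chi u)(y)=\chi(y)\nabla u(y)+O\big(s^{-1}\max_{y'\sim y}|u(y')|\big).$$
With $B=B(x,t+s)$, it follows that
$$\big|\langle A\chi w,\chi w\rangle-\langle Aw,\chi^2w\rangle\big|\lesssim s^{-1}\|w\|_B\big(\|\nabla(\chi w)\|+s^{-1}\|w\|_B\big).$$
Apply coercivity to $\chi w$ and absorb the gradient term.

(2) This is the known reverse Hölder inequality for gradients of harmonic functions under doubling and a Poincaré inequality. See [2] for manifolds and [6] for graphs. The argument is local and quantitative. By [20], applied to the associated metric graph, the Poincaré inequality improves to an exponent below $2$. By [17], this gives a Sobolev–Poincaré inequality from some $\ell^s$, $s<2$, to $\ell^2$. Part (1) and Gehring's lemma then give an exponent $p_0>2$ and a constant that depend only on $C_0$.

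(3) Every aggregate has a descendant, a fixed number of levels down, that has comparable measure and lies farther than its own scale from the complement of the aggregate. Consider the descendants of $Q$ that lie within their own scale of $X\setminus Q$. Their union loses a fixed fraction of its measure every fixed number of levels. Hence $\mu(E)\lesssim L^{-\eta_0(k-i)}\mu(Q)$ for some $\eta_0>0$, as in [12]. Now apply Hölder's inequality and part (2).

(4) Write $o=o_{\hat S}$ and $\ell=\ell(\hat S)$. By doubling, there is $\nu$ such that any ball of radius at most $4\ell$ is covered by $\lesssim\theta^{-\nu}$ balls of radius $\theta\ell$ whose doubles have bounded overlap. Put $M=\lceil2\nu\rceil$. If $\ell<8M$, then $H(\hat S)$ has bounded dimension and there is nothing to prove.

Otherwise, let $2\ell\le t\le3\ell$ and $\theta\le1/(8M)$, and cover $B(o,t+\ell/(2M))$ by such balls. Requiring a harmonic $w$ to have the same average on all of them imposes $\lesssim\theta^{-\nu}$ linear conditions on $\nabla w$. On that subspace, part (1) and the Poincaré inequality give
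$$\|\nabla w\|_{B(o,t)}\lesssim M\theta\,\|\nabla w\|_{B(o,t+\ell/M)}.$$
So this restriction map has $k$th singular value $\lesssim k^{-1/\nu}$. Restriction from radius $3\ell$ to radius $2\ell$ is a product of $M$ such maps, and has $k$th singular value $\lesssim k^{-2}$. Finally, $B_S\subset B(o,2\ell)$, and $\mu(S)$ is comparable to $\mu(\hat S)$.

(5) Let $\psi\ge0$ satisfy $\|\psi\|_{s'}=1$, where primes denote conjugate exponents. Hölder's inequality and doubling give
$$\langle|F_\alpha|,\psi\rangle\lesssim c_\alpha\big\langle1_{Q_\alpha},(\mathcal M\psi^{p'})^{1/p'}\big\rangle.$$
Sum over $\alpha$, and use the maximal inequality on $\ell^{s'/p'}$, which applies because $s'>p'$. ∎
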